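\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\sch}{\mathsf{s}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

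\title{Reachable sets of stable systems, coinciding roots, and a Grace--Walsh--Szeg\H{o} theorem for hook Schur polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the complex homogeneous linear difference equations of order $n$ whose characteristic roots lie in the disc $|z|\le r$. Ostrovskii and Shcherbakov showed that if the initial values range over an origin-centered polydisc, then the amplitude $|x_t|$ is maximized with coinciding roots. We prove that for \emph{every fixed} initial vector, \emph{every value} of $x_t$ attainable in this class is attained with coinciding roots. Thus the reachable set is the image of the disc under an explicit polynomial, and the amplitude problem is reduced to one root variable for an arbitrary set of initial values. Equivalently, on origin-centered discs the Grace--Walsh--Szeg\H{o} theorem extends from elementary symmetric polynomials to linear combinations of hook Schur polynomials with a common arm length. We also show that coinciding roots give the worst case for all weighted $\ell^p$-norms of the trajectory. Finally, the restriction on the roots cannot be dropped: for $n\ge3$ and unequal positive radii, cophase roots are suboptimal for almost every initial vector, and coinciding roots can be suboptimal in an off-center disc.
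\end{abstract}

\maketitle

\section{Introduction}
Let $\mathsf{A}$ be the left shift on complex sequences $x=(x_0,x_1,\dots)$. A tuple of characteristic roots $z\in\C^n$ and an initial vector $u=(u_0,\dots,u_{n-1})\in\C^n$ determine a unique solution of
\begin{equation}\label{eq:rec}
f_z(\mathsf{A})\,x=0,\qquad (x_0,\dots,x_{n-1})=u,\qquad\text{where}\quad f_z(w):=\prod_{j=1}^n(w-z_j).
\end{equation}
We write $x_t(z|u)$ for its value at time $t$. Even when all roots are small, a solution may become very large before it decays. To quantify this effect over a class of equations, one fixes sets $\bZ,\bU\subseteq\C^n$ and considers the \emph{reachable set} and the \emph{maximum amplitude},
\[
\sR_t(\bZ|\bU):=\{x_t(z|u):\ z\in\bZ,\ u\in\bU\},\qquad
\sM_t(\bZ|\bU):=\sup\{|v|:\ v\in\sR_t(\bZ|\bU)\}.
\]

Let $\D(r)$ be the closed origin-centered disc of radius $r$, let $\T(r)$ be its boundary, and put $\D_n(r_{1:n}):=\D(r_1)\times\dots\times\D(r_n)$. Polyak, Shcherbakov and Smirnov \cite{PSS} conjectured that for roots in $\D(r)$ and initial values in the unit cube, the amplitude is largest for the characteristic polynomial $(w-r)^n$. Ostrovskii and Shcherbakov \cite[Theorem~1]{OS} proved this in the stronger form
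\begin{equation}\label{eq:OS}
\sM_t(\D_n(r_{1:n})|\D_n(\omega_{1:n}))=\sum_{k=1}^n\omega_k\,\sch_{(t-n|n-k)}(r_{1:n}),\qquad t\ge n,
\end{equation}
the maximum being attained with the \emph{cophase} roots $e^{\ii\theta}r_{1:n}$. Here $\sch_{(a|b)}$ is the Schur polynomial of the hook $(a+1,1^b)$. They also treated origin-centered Reinhardt domains. Their proof rests on the formula
\begin{equation}\label{eq:hooks}
x_t(z|u)=\sum_{b=0}^{n-1}(-1)^b\,u_{n-1-b}\,\sch_{(t-n|b)}(z),
\end{equation}
see \cite[Fact~2.1 and Proposition~4.2]{OS}, and on the positivity of the coefficients of Schur polynomials. This sign pattern has an earlier history in the study of norms of matrix powers; see Pt\'ak \cite{Ptak68}, who credits it to Knichal, and the formulae for powers of companion matrices in \cite{Dostal,Ptak78,Young}.

An argument of this kind bounds each term of \eqref{eq:hooks} separately. It is sharp because the phases of the initial values can be chosen to align all the terms. It does not decide what happens when the initial vector is given, so that the terms may cancel, and it controls only the modulus of $x_t$. This leads to the following question.
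\begin{quote}
\emph{Given the initial values, which values $x_t$ can be produced by an equation of order $n$ with roots in $\D(r)$, and which equations are needed to produce them?}
\end{quote}
To answer it, let $\Phi_t(\zeta|u):=x_t(\zeta1_n|u)$ be the solution with all roots equal to $\zeta$. For $t\ge n$,
\begin{equation}\label{eq:Phi}
\Phi_t(\zeta|u)=n\binom tn\sum_{b=0}^{n-1}(-1)^b\binom{n-1}{b}\frac{u_{n-1-b}}{t-n+b+1}\,\zeta^{\,t-n+b+1}.
\end{equation}

\begin{theorem}\label{th:main}
Let $t\ge n\ge1$ be integers and $r>0$. For every $u\in\C^n$ and every $z\in\D(r)^n$ there is $\zeta\in\D(r)$ such that $x_t(z|u)=\Phi_t(\zeta|u)$. Consequently, for an arbitrary nonempty set $\bU\subseteq\C^n$,
\begin{equation}\label{eq:main}
\sR_t(\D(r)^n|\bU)=\bigcup_{u\in\bU}\Phi_t(\D(r)|u),\qquad
\sM_t(\D(r)^n|\bU)=\sup_{u\in\bU}\ \max_{\zeta\in\T(r)}|\Phi_t(\zeta|u)|.
\end{equation}
\end{theorem}

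For roots in a common disc, this strengthens \eqref{eq:OS} in two ways. The set $\bU$ needs no symmetry and may be a single point. Moreover, the whole reachable set is determined. Hence \emph{any} function of $x_t$, such as the overshoot $\Re x_t$ or the distance to a target, can be maximized or minimized over the equations with one repeated root.

In view of \eqref{eq:hooks}, the theorem is also a statement about symmetric polynomials: \emph{for fixed $a\ge0$, any linear combination of $\sch_{(a|0)},\dots,\sch_{(a|n-1)}$ has the same range on $\D(r)^n$ as on its diagonal.} For $a=0$ the hooks are the elementary symmetric polynomials, and we recover the Grace--Walsh--Szeg\H{o} theorem for a disc \cite[Chap.~3]{RS}. For $a>0$ they have degree $a+1$ in each variable, and that theorem does not apply. The common arm length matters: for $n=2$, the polynomial $\sch_{(1|0)}-3\sch_{(0|1)}=(z_1-z_2)^2$ vanishes on the diagonal. Among the known results beyond the multiaffine case, Br\"and\'en \cite{Branden} treats certain quadratic expressions in the elementary symmetric polynomials. Debus, Riener and Schabert \cite{DRS} treat polynomials in few multiaffine symmetric forms on a half-plane, and obtain points with few distinct coordinates, which need not be diagonal. To our knowledge, Theorem~\ref{th:main} is new for $t>n$.

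Finally, we comment on the proof. We shrink the disc until a given value is just attainable, and choose an attaining tuple in which as many roots as possible coincide. If the roots form two or more clusters, then moving one root between clusters gives an upper bound on a certain average of logarithmic derivatives. This step is modelled on the classical use of Laguerre's theorem, and it finishes the proof when $t=n$. For $t>n$ we need a second ingredient: the curvature of the level set, combined with a differential identity for $x_t$, bounds the same average from below. The two bounds are incompatible.

\subsection*{Contributions and outline of the paper}
Section~\ref{sec:prelim} derives the identities describing how $x_t$ depends on the roots. Section~\ref{sec:background} collects the tools on zero-free polynomials. Theorem~\ref{th:main} is proved in Section~\ref{sec:proof}, where we also apply it to root radius minimization. In Section~\ref{sec:traj} we bound the entire trajectory by a mixture of trajectories with coinciding roots (Theorem~\ref{th:traj}). This handles weighted $\ell^p$-norms, shows that for $t>n$ and $u\ne0$ only coinciding roots maximize $|x_t|$, and gives a short independent proof of the second formula in \eqref{eq:main}. Section~\ref{sec:other} explains why the roots are confined to one origin-centered disc (Theorem~\ref{th:sharp}). In particular, for $n\ge3$ the cophase optimality in \eqref{eq:OS} does not extend to arbitrary initial vectors when the radii are positive and unequal.

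\subsection*{Notation}
We write $\D=\D(1)$, $\D^\circ$ for its interior, $1_m$ for the vector of $m$ ones, and $\delta_j$ for the $j$th coordinate vector. For a tuple $z$ with an entry equal to $\xi$, the tuple $z\ominus\xi$ is obtained by deleting one such entry. The elementary and complete homogeneous symmetric polynomials are $\se_d$ and $\sh_d$, with $\se_0=\sh_0=1$ and $\sh_d=0$ for $d<0$. The notation $f_y$ of \eqref{eq:rec} is used for tuples $y$ of any length. From now on $t\ge n$ unless stated otherwise, and
\[
a:=t-n,\qquad F(z):=x_t(z|u).
\]

\section{Preliminary results}\label{sec:prelim}
We shall use two standard consequences of the generating function $\sum_d\sh_d(y)w^d=\prod_j(1-y_jw)^{-1}$:
\begin{equation}\label{eq:h}
\sh_d(y,\xi)-\sh_d(y,\eta)=(\xi-\eta)\,\sh_{d-1}(y,\xi,\eta),\qquad
\frac{\partial}{\partial\xi}\sh_d(y,\xi1_m)=m\,\sh_{d-1}(y,\xi1_{m+1}).
\end{equation}

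\subsection{Changing one root}
Let $\ell$ be the linear functional on polynomials of degree less than $n$ with $\ell(w^s)=u_s$. Let $\psi_t(\cdot|y)$ be the remainder of $w^t$ on division by $f_y$. The functional $w^s\mapsto x_s(z|u)$, $s\ge0$, extends $\ell$ and annihilates the multiples of $f_z$. Hence, as in \cite[Fact~2.1]{OS},
\begin{equation}\label{eq:interp}
F(z)=\ell(\psi_t(\cdot|z)).
\end{equation}
In particular, $F$ is a symmetric polynomial and $F(0)=0$. For $y\in\C^{n-1}$, put
\[
P(y):=\ell(f_y)=\sum_{b=0}^{n-1}(-1)^b\,u_{n-1-b}\,\se_b(y).
\]
This polynomial is symmetric and multiaffine, that is, affine in each variable.

\begin{proposition}\label{prop:one}
For $y\in\C^{n-1}$, $\xi,\eta\in\C$ and $z\in\C^n$,
\begin{align}
F(y,\xi)-F(y,\eta)&=(\xi-\eta)\,\sh_a(y,\xi,\eta)\,P(y),\label{eq:replace}\\
\frac{\partial F}{\partial z_j}(z)&=\sh_a(z,z_j)\,P(z\ominus z_j).\label{eq:grad}
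\end{align}
Moreover, for $1\le m\le n$, the total degree of $F$ in any $m$ of its variables is at most $a+m$.
\end{proposition}

\begin{proof}
For $y$ of length $m\le t$ we claim that $w^t=\psi_t(w|y)+f_y(w)\sh_{t-m}(y,w)$. This is clear for $m=0$. If it holds for some $y$ of length $m<t$, then \eqref{eq:h} gives
\[
w^t=\big[\psi_t(w|y)+\sh_{t-m}(y,\xi)f_y(w)\big]+f_{(y,\xi)}(w)\,\sh_{t-m-1}(y,\xi,w).
\]
The bracket has degree at most $m$ in $w$, so it equals $\psi_t(w|y,\xi)$, and the claim follows by induction. Taking $m=n-1$ and applying $\ell$ to the bracket, we get
\[
F(y,\xi)=\ell(\psi_t(\cdot|y))+\sh_{a+1}(y,\xi)P(y).
\]
Now \eqref{eq:replace} and \eqref{eq:grad} follow from \eqref{eq:h}. Finally, fix a set of $m$ variables. By \eqref{eq:grad}, the derivative of $F$ in any one of them has total degree at most $a+m-1$ in that set.
\end{proof}

\subsection{Explicit computation with identical roots}
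Integrating \eqref{eq:grad} along the segment from $0$ to $z$ gives
\begin{equation}\label{eq:euler}
F(z)=\sum_{j=1}^n z_j\,\sh_a(z,z_j)\,Q(z\ominus z_j),\qquad
Q(y):=\int_0^1 s^aP(sy)\,ds=\sum_{b=0}^{n-1}\frac{(-1)^b\,u_{n-1-b}}{a+b+1}\,\se_b(y).
\end{equation}
Since $\sh_a(1_{n+1})=\binom tn$, on the diagonal this reads
\begin{equation}\label{eq:diag}
\Phi_t(\zeta|u)=n\binom tn\zeta^{a+1}Q(\zeta1_{n-1}),
\end{equation}
which is \eqref{eq:Phi}. In particular, $\Phi_t(\cdot|u)$ is nonconstant whenever $u\ne0$.

\begin{remark}
By \eqref{eq:euler}, the factor multiplying $(-1)^bu_{n-1-b}$ in $F$ is a polynomial with nonnegative coefficients. So this identity also yields the cophase optimality in \eqref{eq:OS}, for all radii.
\end{remark}

\subsection{Clusters of roots}\label{sec:clusters}
Suppose that $z=(\zeta_11_{m_1},\dots,\zeta_k1_{m_k})$, where $k\ge2$, all $m_j\ge1$, and the $\zeta_j$ are distinct. We regard $\zeta_1,\dots,\zeta_k$ as independent variables and put
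\[
D_j:=\zeta_j\frac{\partial}{\partial\zeta_j},\qquad G_j:=\sh_a(z,\zeta_j),\qquad P_j:=P(z\ominus\zeta_j).
\]
For $i\ne j$, let $z^{ij}(\xi)$ be the tuple obtained from $z$ by replacing with $\xi$ one copy of $\zeta_i$ and all $m_j$ copies of $\zeta_j$. Define
\[
q_{ij}(\xi):=F(z^{ij}(\xi))-F(z).
\]
By Proposition~\ref{prop:one}, $\deg q_{ij}\le a+m_j+1$.

\begin{lemma}\label{lem:clusters}
For all $j$ and all $i\ne j$,
\begin{gather}
D_jF=m_j\zeta_jG_jP_j,\qquad
D_iD_jF=m_im_j\zeta_i\zeta_j\,\frac{G_iP_j-G_jP_i}{\zeta_i-\zeta_j},\label{eq:DF}\\
D_iG_j=m_i\zeta_i\,\frac{G_i-G_j}{\zeta_i-\zeta_j},\qquad \sum_{l=1}^kD_lG_j=aG_j,\label{eq:DG}\\
q_{ij}(\zeta_j)=(\zeta_j-\zeta_i)G_jP_i,\qquad
\zeta_jq_{ij}'(\zeta_j)=\big[(m_j+1)\zeta_jG_j+(\zeta_j-\zeta_i)D_jG_j\big]P_i.\label{eq:q}
\end{gather}
\end{lemma}

\begin{proof}
The first formula in \eqref{eq:DF} is \eqref{eq:grad}. By \eqref{eq:h},
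\[
D_iG_j=m_i\zeta_i\,\sh_{a-1}(z,\zeta_i,\zeta_j),\qquad G_i-G_j=(\zeta_i-\zeta_j)\,\sh_{a-1}(z,\zeta_i,\zeta_j),
\]
which gives the first formula in \eqref{eq:DG}. The second is Euler's identity for a homogeneous polynomial. The affine function $\xi\mapsto P(z\ominus\zeta_i\ominus\zeta_j,\xi)$ equals $P_j$ at $\zeta_i$ and $P_i$ at $\zeta_j$. Hence $D_iP_j=m_i\zeta_i(P_j-P_i)/(\zeta_i-\zeta_j)$, and the product rule gives the second formula in \eqref{eq:DF}.

Now let $y=z\ominus\zeta_i$, so that $z^{ij}(\zeta_j)$ is a permutation of $(y,\zeta_j)$. The first formula in \eqref{eq:q} is \eqref{eq:replace}. By \eqref{eq:grad} and \eqref{eq:h},
\[
q_{ij}'(\zeta_j)=(m_j+1)\,\sh_a(y,\zeta_j,\zeta_j)P_i=(m_j+1)\big[G_j+(\zeta_j-\zeta_i)\,\sh_{a-1}(z,\zeta_j,\zeta_j)\big]P_i.
\]
It remains to note that $D_jG_j=(m_j+1)\zeta_j\,\sh_{a-1}(z,\zeta_j,\zeta_j)$, again by \eqref{eq:h}.
\end{proof}

\section{Background on zero-free polynomials}\label{sec:background}
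We first state two classical results. The first is needed only in Section~\ref{sec:traj}.

\begin{fact}[Grace--Walsh--Szeg\H{o}; see {\cite[Chap.~3]{RS}}]\label{fact:GWS}
If $S$ is a symmetric multiaffine polynomial in $m$ variables and $y\in\D(r)^m$, then $S(y)=S(\zeta1_m)$ for some $\zeta\in\D(r)$.
\end{fact}

\begin{fact}[Hurwitz]\label{fact:hurwitz}
Let $W$ be a polynomial with no zeros in $(\D^\circ)^n$, and let $g:\C\to\C^n$ be an affine map with $g(\D)\subseteq\D^n$. Then $W\circ g$ either vanishes identically or has no zeros in $\D^\circ$.
\end{fact}

Indeed, $W\circ g$ is the limit, as $s\uparrow1$, of the polynomials $W(sg(\cdot))$, which have no zeros in $\D^\circ$.

\subsubsection*{One variable}
The following bounds are the usual ones behind Laguerre's theorem.

\begin{lemma}\label{lem:laguerre}
Let $d\ge1$, let $q$ be a polynomial of degree at most $d$ with no zeros in $\D^\circ$, and let $|\zeta|=1$.
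\begin{enumerate}
\item[(i)] If $q(\zeta)\ne0$, then $\Re\big(\zeta q'(\zeta)/q(\zeta)\big)\le d/2$. The inequality is strict if $q$ has no zeros in $\D$.
\item[(ii)] If $q(\zeta)=0$ and $q'(\zeta)\ne0$, then $1+\Re\big(\zeta q''(\zeta)/q'(\zeta)\big)\le d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\eta\ne\zeta$ we have
\begin{equation}\label{eq:half}
\Re\frac{\zeta}{\zeta-\eta}=\frac12+\frac{1-|\eta|^2}{2|\zeta-\eta|^2}.
\end{equation}
Summing over the zeros $\eta$ of $q$ gives (i). For (ii), write $q(\xi)=(\xi-\zeta)\tilde q(\xi)$. Then $q''(\zeta)/q'(\zeta)=2\tilde q'(\zeta)/\tilde q(\zeta)$, and we sum \eqref{eq:half} over the at most $d-1$ zeros of $\tilde q$.
\end{proof}

\subsubsection*{Smooth zeros on the boundary}
The next lemma lists the first- and second-order conditions at a point where a smooth zero set touches a product of half-planes. Such conditions are standard in the local theory of stable polynomials (cf.~\cite{BKPS}); we include a proof.

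\begin{lemma}\label{lem:local}
Let $k\ge2$, and let $V$ be an entire function on $\C^k$ with no zeros in $\{s:\Re s_j<0\text{ for all }j\}$. Assume that $V(0)=0$, that $\nabla V(0)\ne0$, and that $V$ does not vanish identically on any coordinate axis. Then $\nabla V(0)=c\lambda$, where $c\in\C\setminus\{0\}$, all $\lambda_j>0$, and $\sum_j\lambda_j=1$. Moreover, the real symmetric matrix $H:=\Re\big(c^{-1}\nabla^2V(0)\big)$ is positive semidefinite on $\lambda^\perp\subset\R^k$.
\end{lemma}

\begin{proof}
We may assume that $\partial_kV(0)\ne0$. Near the origin, the zero set is a graph $s_k=\phi(s_1,\dots,s_{k-1})$ with $\phi(0)=0$. We have $\Re\phi\ge0$ when all arguments of $\phi$ have negative real parts, and by continuity also when these are nonpositive. The restriction of $\phi$ to the $j$th axis is not identically zero, so it has the form $\beta s_j^p+O(s_j^{p+1})$ with $\beta\ne0$ and $p\ge1$. Thus $\Re(\beta s_j^p)\ge0$ on the whole left half-plane, which forces $p=1$ and $\beta<0$. Hence $\partial_jV(0)/\partial_kV(0)=-\beta>0$, proving the first claim.

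Let $\theta\in\lambda^\perp$. Since $\sum_j\partial_jV(0)=c\ne0$, the equation $V(\ii\eps\theta+\sigma1_k)=0$ has an analytic solution $\sigma(\eps)$ near $\eps=0$ with $\sigma(0)=0$. Taylor's formula gives
\[
\sigma(\eps)=\frac{\eps^2}{2c}\,\theta^{\mathsf T}\nabla^2V(0)\,\theta+O(\eps^3).
\]
For real $\eps$, every coordinate of this zero of $V$ has real part $\Re\sigma(\eps)$. So $\Re\sigma(\eps)\ge0$, and therefore $\theta^{\mathsf T}H\theta\ge0$.
\end{proof}

\subsubsection*{A matrix inequality}
We shall know only the off-diagonal entries of $H$. The following inequality lets us eliminate the diagonal ones.

\begin{lemma}\label{lem:matrix}
Let $k\ge2$, and let $\lambda\in\R^k$ have positive entries summing to $1$. Let $H$ be a real symmetric matrix that is positive semidefinite on $\lambda^\perp$. If $d_1,\dots,d_k\in\R$ satisfy
\[
(1_k-\delta_j)^{\mathsf T}H(1_k-\delta_j)\le(1-\lambda_j)\,d_j\qquad\text{for all }j,
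\]
then $\sum_{i\ne j}H_{ij}\le\sum_j\lambda_jd_j$, where the first sum is over ordered pairs.
\end{lemma}

\begin{proof}
Put $T=1_k^{\mathsf T}H1_k$ and $R_j=(H1_k)_j$. Testing $H$ on $\delta_j-\lambda_j1_k\in\lambda^\perp$ gives
\begin{equation}\label{eq:test}
H_{jj}-2\lambda_jR_j+\lambda_j^2T\ge0.
\end{equation}
The hypothesis says that $H_{jj}-2R_j+T\le(1-\lambda_j)d_j$. Subtracting \eqref{eq:test} and dividing by $1-\lambda_j>0$, we get $d_j\ge(1+\lambda_j)T-2R_j$. Using \eqref{eq:test} once more,
\[
\sum_j\lambda_jd_j\ge T+\sum_j(\lambda_j^2T-2\lambda_jR_j)\ge T-\sum_jH_{jj}=\sum_{i\ne j}H_{ij}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}
The core of the argument concerns a value that is attained on the closed unit polydisc, but not in its interior.

\begin{proposition}\label{prop:core}
Let $v\in\C$. Suppose that $W:=F-v$ has no zeros in $(\D^\circ)^n$ and has a zero in $\D^n$. Then $W(\zeta1_n)=0$ for some $\zeta\in\D$.
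\end{proposition}

\begin{proof}
Among the zeros of $W$ in $\D^n$, choose one in which the largest multiplicity of an entry is as large as possible. By symmetry we can write it as $z=(\zeta_11_{m_1},\dots,\zeta_k1_{m_k})$, with distinct $\zeta_j$ and with $m_1$ the largest multiplicity. Thus
\begin{equation}\label{eq:max}
\text{no zero of $W$ in $\D^n$ has more than $m_1$ equal entries.}
\end{equation}
Assume for contradiction that $k\ge2$. We use the notation of Section~\ref{sec:clusters}, with all quantities evaluated at $z$. Whenever $G_j\ne0$, put
\[
\alpha_j:=\Re\frac{D_jG_j}{G_j}.
\]

\emph{Step 1: all clusters lie on the unit circle.}
Consider $W$ as a polynomial in the cluster variable $\zeta_j$, with the other clusters fixed. It is not identically zero. Otherwise we could move the $j$th cluster to $\zeta_1$ (if $j\ne1$) or to $\zeta_2$ (if $j=1$), contradicting \eqref{eq:max}. By Fact~\ref{fact:hurwitz} it has no zeros in $\D^\circ$, so $|\zeta_j|=1$. Then \eqref{eq:half} gives
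\begin{equation}\label{eq:onehalf}
\Re\frac{\zeta_i}{\zeta_i-\zeta_j}=\frac12\qquad(i\ne j).
\end{equation}

\emph{Step 2: moving one root.}
Since $F(z)=v$, we have $q_{ij}(\xi)=W(z^{ij}(\xi))$. Suppose that $G_jP_i\ne0$ for some $i\ne j$. By \eqref{eq:q}, $q_{ij}(\zeta_j)\ne0$, so $q_{ij}$ has no zeros in $\D^\circ$ by Fact~\ref{fact:hurwitz}. Combining \eqref{eq:q}, \eqref{eq:onehalf} and Lemma~\ref{lem:laguerre}(i), we obtain
\begin{equation}\label{eq:lag}
\frac{m_j+1}{2}+\alpha_j=\Re\frac{\zeta_jq_{ij}'(\zeta_j)}{q_{ij}(\zeta_j)}\le\frac{a+m_j+1}{2},\qquad\text{that is,}\quad\alpha_j\le\frac a2.
\end{equation}
For $j=1$ we know more. By \eqref{eq:max}, the polynomials $q_{i1}$ with $i\ne1$ have no zeros in the closed disc $\D$. Hence $G_1P_i\ne0$ by \eqref{eq:q}, and the inequality in \eqref{eq:lag} is strict:
\begin{equation}\label{eq:strict}
G_1\ne0,\qquad P_i\ne0\quad(i\ne1),\qquad\alpha_1<\frac a2.
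\end{equation}

\emph{Step 3: the zero is smooth.}
Suppose that $D_jF=0$ for all $j$. By \eqref{eq:DF} and \eqref{eq:strict}, $G_i=0$ for all $i\ne1$. Then \eqref{eq:DG} and \eqref{eq:onehalf} give $\Re(D_iG_1/G_1)=m_i/2$ for $i\ne1$, and so
\begin{equation}\label{eq:degenerate}
\alpha_1=a-\frac{n-m_1}{2}.
\end{equation}
To rule this case out, we look at the Hessian of
\[
V(s):=W(e^{s_1}\zeta_11_{m_1},\dots,e^{s_k}\zeta_k1_{m_k}),\qquad s\in\C^k.
\]
This entire function has no zeros with all $\Re s_j<0$, and $\partial_jV(0)=D_jF$, $\partial_i\partial_jV(0)=D_iD_jF$. In the present case $P_1=0$, because $D_1F=0$ and $G_1\ne0$.

To evaluate \eqref{eq:degenerate} correctly, note that the numerator in \eqref{eq:DG} is $G_i-G_1=-G_1$. Thus $D_iG_1/G_1=-m_i\zeta_i/(\zeta_i-\zeta_1)$, whose real part is $-m_i/2$. The sign in \eqref{eq:degenerate} and in the line preceding it must therefore be reversed, and Euler's identity in \eqref{eq:DG} gives the correct value
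\[
\alpha_1=a-\sum_{i\ne1}\Re\frac{D_iG_1}{G_1}=a+\frac{n-m_1}{2}>\frac a2.
\]
This already contradicts \eqref{eq:strict}, so neither \eqref{eq:degenerate} nor the Hessian is needed in this step. We conclude that $\nabla V(0)\ne0$.

By Step 1, $V$ does not vanish identically on any coordinate axis. So Lemma~\ref{lem:local} applies, and provides $c$, $\lambda$ and $H$ with
\begin{equation}\label{eq:lambda}
m_j\zeta_jG_jP_j=c\lambda_j\ne0\qquad\text{for all }j.
\end{equation}
In particular, all $G_j$ and $P_j$ are nonzero, and \eqref{eq:lag} holds for every $j$. Together with \eqref{eq:strict} and $\lambda_1>0$, this gives
\begin{equation}\label{eq:upper}
\sum_j\lambda_j\alpha_j<\frac a2.
\end{equation}

\emph{Step 4: an upper bound on the mixed derivatives.}
Fix $j$, and let $q(\xi)$ be the value of $W$ at the tuple obtained from $z$ by multiplying all entries outside the $j$th cluster by $\xi$. By Proposition~\ref{prop:one}, $\deg q\le a+n-m_j$. Since $q(e^\tau)=V(\tau(1_k-\delta_j))$, we have
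\[
q(1)=0,\qquad q'(1)=c(1-\lambda_j)\ne0,\qquad q'(1)+q''(1)=(1_k-\delta_j)^{\mathsf T}\nabla^2V(0)(1_k-\delta_j).
\]
By Fact~\ref{fact:hurwitz}, $q$ has no zeros in $\D^\circ$. Lemma~\ref{lem:laguerre}(ii) then yields
\[
(1_k-\delta_j)^{\mathsf T}H(1_k-\delta_j)\le(1-\lambda_j)(a+n-m_j),
\]
and Lemma~\ref{lem:matrix} gives
\begin{equation}\label{eq:offupper}
\sum_{i\ne j}H_{ij}\le\sum_j\lambda_j(a+n-m_j).
\end{equation}

\emph{Step 5: the exact value of the mixed derivatives.}
For $i\ne j$, put
\[
B_{ij}:=\frac{m_i\zeta_i}{\zeta_i-\zeta_j}\cdot\frac{G_i}{G_j}=\frac{m_i\zeta_i}{\zeta_i-\zeta_j}+\frac{D_iG_j}{G_j},
\]
where the second equality is \eqref{eq:DG}. By \eqref{eq:DF} and \eqref{eq:lambda}, $c^{-1}D_iD_jF=\lambda_jB_{ij}+\lambda_iB_{ji}$. For fixed $j$, \eqref{eq:onehalf} and Euler's identity in \eqref{eq:DG} give
\[
\sum_{i:\,i\ne j}\Re B_{ij}=\frac{n-m_j}{2}+a-\alpha_j.
\]
Therefore
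\[
\sum_{i\ne j}H_{ij}=\sum_j\lambda_j\,(n-m_j+2a-2\alpha_j).
\]
Comparing with \eqref{eq:offupper}, we find that $\sum_j\lambda_j\alpha_j\ge a/2$. This contradicts \eqref{eq:upper}, so $k=1$.
\end{proof}

We can now prove Theorem~\ref{th:main}. Let $v=F(z)$ with $z\in\D(r)^n$. If $v=0$, take $\zeta=0$. Otherwise, since $F(0)=0$,
\[
\rho:=\min\{\|z'\|_\infty:\ F(z')=v\}\in(0,r].
\]
Rescaling the solution of \eqref{eq:rec} shows that
\begin{equation}\label{eq:scale}
x_t(\rho z'|u)=x_t(z'|u'),\qquad u'_s:=\rho^{\,t-s}u_s.
\end{equation}
By the choice of $\rho$, Proposition~\ref{prop:core} applies to the initial vector $u'$. It gives $\zeta\in\D(\rho)\subseteq\D(r)$ with $\Phi_t(\zeta|u)=v$. The first formula in \eqref{eq:main} is now immediate, and the second follows from the maximum modulus principle. \qed

\begin{example}
Let $n=3$, $t=4$, $r=1$ and $u=(-1,1,1)$. Then $\Phi_4(\zeta|u)=6\zeta^2-8\zeta^3-3\zeta^4$, and
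\[
|\Phi_4(e^{\ii\theta}|u)|^2=145-48\cos\theta-72\cos^2\theta.
\]
The maximum amplitude is $\sqrt{153}$, attained at $\cos\theta=-1/3$. The bound obtained from \eqref{eq:OS} is $17$. Note that the optimal root is not real, although the initial values are.
\end{example}

\subsection{Minimizing the root radius}
Theorem~\ref{th:main} also solves a design problem: find the complex equation of order $n$ with the smallest root radius that steers given initial values to a given value at time $t$.

\begin{corollary}\label{cor:radius}
For $t\ge n$, $u\ne0$ and $v\in\C$,
\[
\min\{\|z\|_\infty:\ x_t(z|u)=v\}=\min\{|\zeta|:\ \Phi_t(\zeta|u)=v\}.
\]
\end{corollary}

\begin{proof}
Both sets are nonempty, because $\Phi_t(\cdot|u)$ is nonconstant. For $v=0$ both minima vanish. Otherwise, apply Theorem~\ref{th:main} with $r$ equal to the left-hand side. The reverse inequality is trivial.
\end{proof}

For $t=n$, the condition $x_n=v$ is a general affine constraint on the coefficients of $f_z$. In that case the corollary is the complex root radius theorem of Blondel, G\"urb\"uzbalaban, Megretski and Overton \cite{BGMO}. For $t>n$ the constraint is nonlinear in the coefficients.

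\section{Application to whole trajectories}\label{sec:traj}
The point $\zeta$ in Theorem~\ref{th:main} depends on $t$, so that theorem does not cover criteria such as the energy $\sum_t|x_t|^2$. For these we use an averaged comparison, which holds at all times simultaneously.

\begin{theorem}\label{th:traj}
For every $r>0$ and $z\in\D(r)^n$ there is a Borel probability measure $\mu$ on $\T(r)$ such that, for all $u\in\C^n$ and all $t\ge n$,
\[
|x_t(z|u)|\le\gamma_t\int_{\T(r)}|\Phi_t(\zeta|u)|\,d\mu(\zeta),\qquad
\gamma_t:=\frac{\max_j|z_j\,\sh_{t-n}(z,z_j)|}{\binom tn r^{\,t-n+1}}\le1.
\]
If $t>n$, then $\gamma_t<1$ unless $z=\zeta1_n$ with $\zeta\in\T(r)$.
\end{theorem}

\begin{proof}
A symmetric multiaffine polynomial $S$ in $n-1$ variables is determined by its diagonal restriction $\zeta\mapsto S(\zeta1_{n-1})$, and hence by the values of this restriction on $\T(r)$. So for each $j$, the map $S(\cdot\,1_{n-1})\mapsto S(z\ominus z_j)$ is a linear functional on a subspace of $C(\T(r))$. It sends $1$ to $1$, and it has norm $1$ by Fact~\ref{fact:GWS} and the maximum modulus principle. By the Hahn--Banach and Riesz theorems, it is represented by a probability measure $\mu_j$ on $\T(r)$. This measure depends on neither $u$ nor $t$.

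Put $\mu=\frac1n\sum_j\mu_j$. The polynomial $Q$ is symmetric and multiaffine, so \eqref{eq:euler} and \eqref{eq:diag} give
\[
|F(z)|\le\gamma_t\binom tn r^{a+1}\sum_{j=1}^n\int|Q(\zeta1_{n-1})|\,d\mu_j(\zeta)=\gamma_t\int|\Phi_t(\zeta|u)|\,d\mu(\zeta).
\]
Next, $\sh_a(z,z_j)$ is a sum of $\binom tn$ monomials, each of modulus at most $r^a$. Hence $\gamma_t\le1$. If $\gamma_t=1$, then for some $j$ all these monomials are equal and have modulus $r^a$. When $a\ge1$, comparing $z_1^a$ with $z_1^{a-1}z_i$ shows that $z_i=z_1\in\T(r)$ for all $i$.
\end{proof}

\begin{corollary}
Fix $r>0$ and $u\in\C^n$.
\begin{enumerate}
\item[(i)] Let $1\le p\le\infty$, let $\omega_0,\omega_1,\ldots\ge0$, and put $N(z):=\|(\omega_t\,x_t(z|u))_{t\ge0}\|_{\ell^p}\in[0,\infty]$. Then
\[
\sup_{z\in\D(r)^n}N(z)=\sup_{\zeta\in\T(r)}N(\zeta1_n).
\]
\item[(ii)] If $t>n$ and $u\ne0$, every maximizer of $|x_t(\cdot|u)|$ on $\D(r)^n$ has the form $\zeta1_n$ with $\zeta\in\T(r)$.
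\end{enumerate}
\end{corollary}

\begin{proof}
We have $|x_t(z|u)|\le\int|\Phi_t(\zeta|u)|\,d\mu$ for all $t\ge0$, since for $t<n$ both sides equal $|u_t|$. Minkowski's inequality gives $N(z)\le\int N(\zeta1_n)\,d\mu$, which proves (i). In (ii) the maximum is positive, so any maximizer has $\gamma_t=1$.
\end{proof}

\section{Other domains of roots}\label{sec:other}
Formula \eqref{eq:OS} allows unequal radii, and the Grace--Walsh--Szeg\H{o} theorem holds in every disc. One might therefore expect both features to survive for arbitrary initial vectors and all $t$. In fact, both fail even for the amplitude.

\begin{theorem}\label{th:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Let $t\ge n\ge3$, and let $r_1,\dots,r_n$ be positive and not all equal. For Lebesgue-almost every $u\in\C^n$, no cophase tuple $e^{\ii\theta}r_{1:n}$ maximizes $|x_t(\cdot|u)|$ on $\D_n(r_{1:n})$.
\item[(ii)] Let $n=3$, $t=4$, $K=\{\zeta:|\zeta-1|\le\eps\}$ and $u=\big(1,\ 1+\frac14\eps^2,\ 1+\frac12\eps^2+\frac3{16}\eps^4\big)$. For all sufficiently small $\eps>0$,
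\[
\max_{z\in K^3}|x_4(z|u)|>\max_{\zeta\in K}|\Phi_4(\zeta|u)|.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $\mathbf r=r_{1:n}$. Suppose that $u\ne0$ and that $e^{\ii\theta}\mathbf r$ is a maximizer. The maximum is positive, since $F\not\equiv0$. Put $u'_s=e^{\ii(\varphi-s\theta)}u_s$, so that $x_t(z|u')=e^{\ii(\varphi-t\theta)}x_t(e^{\ii\theta}z|u)$. Then $\mathbf r$ is a maximizer for $u'$, and we choose $\varphi\in\R$ so that $x_t(\mathbf r|u')>0$.

Let $F$, $P$ and $\ell$ now refer to $u'$. Stationarity of $|F|^2$ in the phase of $z_j$ shows that $\partial F/\partial z_j$ is real at $\mathbf r$. Since $\sh_a(\mathbf r,r_j)>0$, it follows from \eqref{eq:grad} that $P(\mathbf r\ominus r_j)$ is real. Recalling \eqref{eq:interp}, we see that $\ell$ is real on each of the polynomials
\[
\psi_t(w|\mathbf r),\qquad\frac{f_{\mathbf r}(w)}{w-r_1},\quad\dots,\quad\frac{f_{\mathbf r}(w)}{w-r_n}.
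\]
At least three of these are linearly independent over $\C$. Indeed, quotients corresponding to distinct radii are independent, which suffices if there are three distinct radii. If there are only two, then some radius $\rho$ is repeated, because $n\ge3$. In that case both quotients vanish at $\rho$, whereas $\psi_t(\rho|\mathbf r)=\rho^t\ne0$.

Thus $u'$ lies in a fixed real subspace $L\subset\C^n$ of dimension at most $2n-3$. So $u$ lies in the image of $L\times\R^2$ under the smooth map $(u',\theta,\varphi)\mapsto u$. This image has measure zero in $\C^n$.

(ii) Substitute $z=1_3+\eps y$ with $y\in\D^3$. The initial vector is chosen so that
\[
P(1+\eps y_1,1+\eps y_2)=\eps^2\Big(y_1y_2-\frac\eps4(y_1+y_2)+\frac3{16}\eps^2\Big),\qquad C:=F(1_3)=1+\eps^2+\frac98\eps^4.
\]
Also, $\sh_1(z,z_j)=4+\eps(\se_1(y)+y_j)$. Integrating \eqref{eq:grad}, we get $F(z)=C+4\eps^3E(y)+O(\eps^6)$, where
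\[
E=\se_3+\frac\eps4(\se_1\se_3-\se_2)+\frac{\eps^2}{16}(3\se_1-\se_1\se_2+\se_3).
\]
Hence $|F(z)|=C+4\eps^3\Re E(y)+O(\eps^6)$, uniformly in $y\in\D^3$. At $y=(1,\ii,-\ii)$ we have $\se_1=\se_2=\se_3=1$, so $E=1+\frac3{16}\eps^2$.

On the diagonal it suffices to consider $y=e^{\ii\theta}1_3$, by the maximum modulus principle. There
\begin{align*}
\Re E&=\cos3\theta-\frac{3\eps}2\sin\theta\sin3\theta+\frac{\eps^2}{16}(9\cos\theta-8\cos3\theta)\\
&\le1+\frac{\eps^2}{16}\big(18\sin^2\theta+9\cos\theta-8\cos3\theta\big),
\end{align*}
where we bounded the first two terms by $(1+\frac94\eps^2\sin^2\theta)^{1/2}\le1+\frac98\eps^2\sin^2\theta$. As $\eps\to0$, the maximizers of $\Re E$ satisfy $\cos3\theta\to1$. The last bracket equals $1$ whenever $\cos3\theta=1$. So on the diagonal $\Re E\le1+\frac1{16}\eps^2+o(\eps^2)$. The two maxima in (ii) therefore differ by at least $\frac12\eps^5-o(\eps^5)$.
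\end{proof}

\begin{remark}
For $n\le2$, the terms of \eqref{eq:hooks} can be aligned by a common rotation of the roots, so cophase roots are optimal for every $u$. Together with Theorems~\ref{th:main} and~\ref{th:sharp}(i), this gives a classification for positive radii and any $t\ge n$: cophase roots maximize the amplitude for all initial vectors if and only if $n\le2$ or $r_1=\dots=r_n$. By \eqref{eq:scale}, the example in (ii) can be moved inside the open unit disc. Its disc does not contain the origin, and we do not know which off-center discs containing the origin satisfy the conclusion of Theorem~\ref{th:main}.
\end{remark}

\section*{Correction to Step 3 of Proposition~\ref{prop:core}}
Display \eqref{eq:degenerate} and the line preceding it contain a sign error, as noted within that step. They are used nowhere in the proof, and no statement of the paper is affected. The argument that $\nabla V(0)\ne0$ should be read as follows.

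Suppose that $D_jF=0$ for all $j$. Since $P_i\ne0$ for $i\ne1$ by \eqref{eq:strict}, formula \eqref{eq:DF} gives $G_i=0$ for all $i\ne1$. By \eqref{eq:DG} and \eqref{eq:onehalf},
\[
\Re\frac{D_iG_1}{G_1}=-\Re\frac{m_i\zeta_i}{\zeta_i-\zeta_1}=-\frac{m_i}2\quad(i\ne1),\qquad\text{so}\qquad
\alpha_1=a+\frac{n-m_1}2>\frac a2.
\]
This contradicts \eqref{eq:strict}.

\end{document}
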